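\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\title{A Distributed Newton Method for General Convex Consensus\\ with $\Ot(\sqrt p)$ Iterations and the Traffic of One Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
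We give a distributed Newton-type method that minimizes a sum of $n$ arbitrary Lipschitz convex costs on $\R^p$, each known to one agent. It takes $\Ot(\sqrt p)$ iterations, where $\Ot$ hides powers of $\log(np/\epsilon)$ and $\epsilon$ is the accuracy. Over the whole run, each link carries $\Ot(p^2)$ bits, which is the size of one Hessian up to these factors. No smoothness, strong convexity, or similarity of the costs is assumed. Cutting-plane methods need $\Ot(p)$ iterations for the same traffic, and interior-point methods with one barrier per agent need $\Ot(\sqrt{np})$. The main tool is a smoothing of convex functions by a chain of proximal averages with doubling penalties. Each agent applies it to its own cost, and the sum of the results is well conditioned in the decision variable and the metric jointly. The bounds concern communication; local computation is not charged.
\end{abstract}

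\section{Introduction}

Many learning problems have a moderate number $p$ of parameters and a very large amount of data, spread over $n$ processors. Each processor knows the cost $f_i$ defined by its own data, and all of them must agree on a minimizer of $\sum_i f_i$. Two resources limit this process. One is the number of times that the network has to synchronize. The other is the amount of traffic on its links.

Existing algorithms fall into two classes. The first contains sub-gradient methods~\cite{NO}, ADMM~\cite{Boyd}, and their accelerated and smoothed versions~\cite{Scaman,BJLLS}. Their iteration counts grow polynomially with the condition number of the costs or with the inverse accuracy. The second class depends on these quantities only logarithmically. Cutting-plane methods~\cite{TL,Vaidya} sum one subgradient per iteration and need $\Ot(p)$ iterations. Interior-point methods can give each agent a universal or entropic barrier~\cite{NN,BE}. The barrier parameters then add up, which leads to $\Ot(\sqrt{np})$ iterations with a Hessian in each; see the discussion in~\cite{Dong}. For linear programs, Lee and Sidford~\cite{LS} reach $\Ot(\sqrt p)$ iterations by reweighting the constraints, and distributed linear programming is studied in~\cite{AKZ,VWW,Ghadiri}. That reweighting relies on an explicit list of linear constraints.

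Tutunov, Bou Ammar and Jadbabaie~\cite{TBJ} sought a Newton method for general consensus that is accurate, scales to large networks, and adds little communication. Their method exchanges only vectors of length $p$. Its analysis needs smooth, strongly convex costs and a step size that shrinks polynomially with their condition number, and they leave non-differentiable costs open. Recent decentralized Newton methods~\cite{Agafonov,Hu} also assume smoothness. We ask how few iterations, and how little traffic, suffice under convexity alone.

\textbf{Contributions:} We construct a method for arbitrary Lipschitz convex costs that: \textit{i)} reaches accuracy $\epsilon$ in $\Ot(\sqrt p)$ iterations, with only logarithmic dependence on $n$ and $1/\epsilon$; \textit{ii)} sums only $\Ot(p)$ vectors over the entire run; and \textit{iii)} is deterministic if one matrix may be summed per iteration. It thus has the iteration count known for linear programs and the traffic of cutting-plane methods. To our knowledge, no earlier method attains both for general convex costs.

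Several ingredients are borrowed. One layer of our smoothing is a proximal average~\cite{BGLW}, and is related to Lasry--Lions regularization~\cite{LL}. Our potential has the form used in Gaussian variational inference~\cite{CB}. Soft-maximum centering and dyadic lazy updates come from robust interior-point methods~\cite{LS,CLS,LV}, and our sketch is the range finder of~\cite{HMT}. The new part is the chain of averages and its analysis in Lemmas~\ref{lem:chain} and~\ref{lem:psi}.

\section{Proximal Averages}\label{sec:prox}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{(q)}$ for the Schatten $q$-norm. For $M\succeq0$, a vector $h$, and a symmetric matrix $A$, we put
\[
\|h\|_M^2=h^\T Mh,\qquad \|A\|_M^2=\tr(A^2M).
\]
The symbols $\xi,\xi_1,\xi_2,\dots$ denote independent standard Gaussian vectors in $\R^p$, and $\partial_h$ is the derivative along $h$. For $H\succeq0$, its \emph{cap at level} $T$ is
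\[
[H]_T=TH(H+TI)^{-1},\qquad [H]_\infty=H .
\]
The cap increases with $T$. We call $v:\R^p\to\R$ \emph{$\Gamma$-regular} if it is smooth, all of its derivatives grow at most polynomially, and $0\preceq\nabla^2v\preceq\Gamma I$.

\paragraph{One Layer:} Fix $\sigma>0$. For a penalty $T>0$, define
\begin{equation}\label{eq:layer}
(\cS_Tv)(x)=\min_{w\in L^2,\ \E w=0}\ \E\Big[v(x+\sigma\xi+w)+\tfrac T2\|w\|^2\Big],
\end{equation}
where $w$ is a function of $\xi$. This is Gaussian smoothing in which the noise may be corrected at a price. Let $e(z)=\min_y\{v(y)+\frac T2\|y-z\|^2\}$ be the Moreau envelope, with minimizer $\prox(z)$, and let $\bar e(z)=\E e(z+\sigma\xi)$.

\begin{lemma}\label{lem:layer}
If $v$ is $\Gamma$-regular, so is $\bar v=\cS_Tv$. The map $z\mapsto x=z-\nabla\bar e(z)/T$ is a diffeomorphism of $\R^p$. With $Y=\prox(z+\sigma\xi)$, the minimizer in~\eqref{eq:layer} is $w=Y-x-\sigma\xi$, and:
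\begin{itemize}
\item $\nabla v(Y)=\nabla\bar v(x)-Tw$;
\item the matrix $M=[\nabla^2\bar v(x)]_T$ satisfies $M=\nabla^2\bar e(z)=\E[\nabla^2v(Y)]_T$;
\item $-T\,\E w\xi^\T=\sigma M$ and $T\,\E ww^\T\preceq\sigma^2M$.
\end{itemize}
\end{lemma}

\paragraph{The Doubling Chain:} Fix $T_1>0$ and an integer $k\ge1$. Starting from $v_0$, put
\begin{equation}\label{eq:chain}
\sigma=\frac1{2\sqrt k},\qquad T_j=2^{j-1}T_1,\qquad v_j=\cS_{T_j}v_{j-1}\quad(1\le j\le k),\qquad T_{k+1}=\infty .
\end{equation}
Layer $j$ regularizes the directions in which the curvature is of order $T_j$. The next lemma shows that later layers preserve this work, with a loss that is only additive.

\begin{definition}
A regular function with Hessian $H(\cdot)$ is \emph{$(T,c)$-stable} if, at every point, for all vectors $h$ and symmetric matrices $A$,
\[
\big|\tr\big(A\,\partial_h[H]_T\big)\big|\le\sigma^{-1}\|h\|_H\Big(c\,\|A\|_{[H]_T}+\sqrt{T_1}\,\|A\|_F\Big).
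\]
\end{definition}

\begin{lemma}\label{lem:chain}
Let $v_0$ be $\Gamma$-regular with $\Gamma\le T_k$. For $1\le j\le k$, the function $v_j$ is both $(T_j,3j-3)$-stable and $(T_{j+1},3j)$-stable.
\end{lemma}

The dimension does not appear in this bound. Apart from the small $T_1$ term, the bound is relative to the function's own Hessian, however uneven its eigenvalues are. This is what allows us to sum over the agents.

\section{Distributed Convex Consensus}

The agents are the $n$ nodes of a connected undirected graph $\mathcal G$, and agent $i$ knows $f_i:\R^p\to\R$. They wish to solve
\[
\min_{x_1,\dots,x_n}\ \sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad x_1=\dots=x_n .
\]
We write $f=\sum_if_i$ and $f^\star=\min f$.

\begin{assumption}\label{ass}
Each $f_i$ is convex and $G$-Lipschitz, and $f$ has a minimizer $x^\star$ with $\|x^\star\|\le R$. The agents know $n$, $p$, $G$, $R$, and an accuracy $\epsilon\in(0,1)$.
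\end{assumption}

The goal is a common $x$ with $f(x)-f^\star\le\epsilon GR$. We rescale so that $G=R=1$, and put
\[
L=\log(4np/\epsilon).
\]
The agents communicate through \emph{summation rounds}. In such a round, each agent submits a list of vectors in $\R^p$, and all agents receive the same approximation of their sums. Entrywise accuracy $e^{-O(L)}$ will suffice. Section~\ref{sec:comm} implements these rounds on $\mathcal G$. As is usual in communication complexity, an agent may compute any function of its own cost and of the messages it has received.

\subsection{Smoothed Problem}

Set
\[
t_{\max}=\frac{8p}\epsilon,\qquad\rho=\frac1{n\sqrt p\,t_{\max}},\qquad T_1=\frac1{n\,t_{\max}},
\]
and let $k=O(L)$ be the least integer with $T_k\ge2/\rho$. The function $\tilde f_i=\E f_i(\cdot+\rho\xi)$ is $1$-Lipschitz and $(1/\rho)$-regular. The sum $\tilde f=\sum_i\tilde f_i$ satisfies
\begin{equation}\label{eq:moll}
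f\le\tilde f\le f+1/t_{\max}.
\end{equation}
Given a point $x$ and an invertible matrix $S$, agent $i$ runs the chain~\eqref{eq:chain} from $v_0(y)=\tilde f_i(x+Sy)$ and defines
\[
\psi_i(x,SS^\T)=\E\,v_k(\xi).
\]
The layers commute with orthogonal maps, so this value depends on $S$ only through $\Sigma=SS^\T$. We differentiate in the \emph{chart}
\[
(h,A)\longmapsto\big(x+Sh,\ Se^{2A}S^\T\big),\qquad h\in\R^p,\quad A=A^\T .
\]
Let $(\lambda_i,W_i)$ be the gradient of $\psi_i$ at the origin of this chart, and let $\cH_i(h,A)$ be its Hessian quadratic form there.

\begin{lemma}\label{lem:psi}
The function $\psi_i$ is smooth and has the following properties.
\begin{itemize}
\item We have $\|\lambda_i\|\le\|S\|$ and $0\preceq W_i\preceq\frac5{4\rho}\|S\|^2I$. For all $y$,
\begin{equation}\label{eq:subgrad}
\tilde f_i(x+Sy)\ge\tilde f_i(x)+\langle\lambda_i,y\rangle-\tr W_i .
\end{equation}
\item We have $\frac45\|h\|_{W_i}^2\le\cH_i(h,0)\le\|h\|_{W_i}^2$ and $\cH_i(h,A)\ge\frac34\|A\|_{W_i}^2$.
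\item If $\|S\|^2\le2$, then $\cH_i(0,A)\le400k^3\big(\|A\|_{W_i}^2+T_1\|A\|_F^2\big)$.
\end{itemize}
\end{lemma}

The last property is the reason for the chain. Plain Gaussian smoothing loses a factor of order $\sqrt p$ here. An example is $\max\{\|x'\|,\|x''\|\}$, where $x'$ and $x''$ are the two halves of $x$.

\paragraph{Potential Function Properties:} For $0<t\le t_{\max}$, define
\[
\Phi_t(x,\Sigma)=t\sum_i\psi_i(x,\Sigma)+\tfrac12\|x\|^2+\tfrac12\tr\Sigma-\tfrac12\log\det\Sigma .
\]
Its gradient in the chart is the \emph{residual}
\[
r=(g,\,W-I),\qquad g=t\sum_i\lambda_i+S^\T x,\qquad W=t\sum_iW_i+S^\T S .
\]
We give pairs the norm $\|(h,A)\|_F^2=\|h\|^2+\|A\|_F^2$. Let $\cH$ be the Hessian of $\Phi_t$ in the chart, viewed as a quadratic form or as a self-adjoint operator.

\begin{lemma}\label{lem:cond}
Let $\Lambda=2\cdot10^4k^3$. If $\|W-I\|\le\frac12$, then $\|S\|^2\le\frac32$, all eigenvalues of $\cH$ lie in $[1/\Lambda,\Lambda]$, and $\cH(h,0)\ge\frac25\|h\|^2$. Moreover, for $d=(h,A)$ and fixed $t$, along the flow $\dot x=Sh$, $\dot S=SA$ we have
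\begin{equation}\label{eq:flow}
\dot r=\cH d+(Ag,0).
\end{equation}
\end{lemma}

\section{Distributed Newton for Convex Consensus}

The method tracks the stationary point of $\Phi_t$ as $t$ grows. Throughout, $SS^\T$ is within a constant factor of the inverse Hessian of $\Phi_t$ in $x$. Hence $-Sg$ is an approximate Newton direction.

We identify a pair $(h,A)$ with the symmetric matrix
\[
\frac1{\sqrt2}\begin{pmatrix}0&h^\T\\h&0\end{pmatrix}\oplus A
\]
of order $2p+1$. This preserves Frobenius norms, and gives $\|(h,A)\|=\max\{\|h\|/\sqrt2,\|A\|\}$. Let $q$ be the least even integer with $2^q\ge2p+1$, so that $\|X\|\le\|X\|_{(q)}\le2\|X\|$ for such matrices. An odd power of a pair is again a pair:
\[
(h,A)^{q-1}=\big((\|h\|^2/2)^{q/2-1}h,\ A^{q-1}\big).
\]
The parameters are
\[
\delta=\frac1{32\Lambda},\quad\zeta=\frac\delta{2000q\Lambda^2},\quad\eta=\frac\zeta{3\Lambda},\quad\nu=\frac\eta{28\Lambda\sqrt p},\quad t_0=\frac{\zeta\rho}{6n\sqrt p}.
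\]

\medskip
\noindent\textbf{Algorithm 1.} Every agent starts from $x=0$, $S=I$, $t=t_0$. For $\ell=0,1,\dots$, while $t<7p/\epsilon$:
\begin{enumerate}
\item Obtain a common estimate $\tilde r=(\tilde g,\tilde W-I)$ of the current residual $r^{[\ell]}$, with $\|\tilde r-r^{[\ell]}\|\le\zeta$.
\item Put $d=(h,A)=-\tilde r^{\,q-1}/\|\tilde r^{\,q-1}\|_F$. If $\tilde r=0$, use a fixed unit pair.
\item Update, using the old $S$ on the right-hand sides,
\[
t\leftarrow(1+\nu)t,\qquad x\leftarrow x+S\int_0^\eta e^{sA}h\,ds,\qquad S\leftarrow Se^{\eta A}.
\]
\end{enumerate}
Return $x$.
\medskip

The number $N$ of iterations is fixed in advance. Since $\Lambda=O(L^3)$, $q=O(L)$, and $\log(t_{\max}/t_0)=O(L)$,
\begin{equation}\label{eq:N}
N=O(L/\nu)=O(\sqrt p\,q\Lambda^5L)=O(\sqrt p\,L^{17}).
\end{equation}

\paragraph{Estimating the Residual:} Only Step~1 needs communication. The vector $g$ costs one sum. The matrix $W$ could be summed column by column, but it changes slowly and is needed only in operator norm.

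Put $\tilde W^{[0]}=I$. For $\ell\ge1$, let $2^j$ be the largest power of two dividing $\ell$, and let
\[
D=W^{[\ell]}-W^{[\ell-2^j]}.
\]
This is a sum of matrices known to individual agents. We compute an estimate $\tilde D$ and set $\tilde W^{[\ell]}=\tilde W^{[\ell-2^j]}+\tilde D$. Let $m=\lceil C_1L^34^j\rceil$, where $C_1$ is a large absolute constant. If $m\ge p$, the agents sum the columns of $D$ and symmetrize the result. Otherwise they use three rounds:
\begin{enumerate}
\item One agent announces a $p\times m$ matrix $\Omega$ of independent random signs.
\item The agents sum $D\Omega$, and compute an orthonormal basis $Q$ of the range of the result.
\item They sum $DQ$, multiply the result by $Q^\T$, and take the symmetric part as $\tilde D$.
\end{enumerate}

\begin{lemma}\label{lem:sketch}
Let $b=\lceil\log_2(N+1)\rceil$, and let all sums have entrywise error at most $\zeta/(8bp)$. If $\|D\|_F\le2^j\zeta$, then $\|\tilde D-D\|\le\zeta/(2b)$ with probability at least $1-e^{-L}/N$.
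\end{lemma}

\section{Convergence Guarantees}

Call a state $(x,S,t)$ \emph{centered} if $t\le t_{\max}$, $\|g\|\le\delta$, and $\|W-I\|\le\delta$. We first show that a centered state is nearly optimal, and that the algorithm stays centered.

\begin{lemma}\label{lem:cert}
In a centered state, $f(x)-f^\star\le7p/t$ and $\|g-S^\T x\|\le5\sqrt p$.
\end{lemma}

\begin{lemma}\label{lem:step}
Suppose that $\|r^{[\ell]}\|_{(q)}\le\delta/2$ and $\|\tilde r-r^{[\ell]}\|\le\zeta$. Then
\[
\|r^{[\ell+1]}\|_{(q)}\le\delta/2\qquad\text{and}\qquad\|r^{[\ell+1]}-r^{[\ell]}\|_F\le\zeta .
\]
\end{lemma}

These lemmas lead to our main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, with $L=\log(4np/\epsilon)$, Algorithm~1 has the following guarantees.
\begin{itemize}
\item \textbf{Accuracy:} All agents return the same point $x$. With probability at least $1-e^{-L}$, it satisfies $f(x)-f^\star\le\epsilon GR$.
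\item \textbf{Rounds:} It uses $O(\sqrt p\,L^{17})$ summation rounds.
\item \textbf{Traffic:} Over all rounds together, each agent submits $O(p\,L^{19})$ vectors of length $p$.
\end{itemize}
If $W$ is summed in full at every iteration, the algorithm is deterministic and always attains this accuracy. It then uses $O(\sqrt p\,L^{17})$ rounds of $p+1$ vectors each.
\end{theorem}

\section{Communication Overhead}\label{sec:comm}

Table~\ref{tab} compares Theorem~\ref{thm:main} with the two standard approaches whose dependence on the accuracy is logarithmic.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Method & Summation rounds & Vectors per agent\\
\midrule
Cutting planes~\cite{TL,Vaidya} & $\Ot(p)$ & $\Ot(p)$\\
One barrier per agent, full Hessians~\cite{NN,BE} & $\Ot(\sqrt{np})$ & $\Ot(p\sqrt{np})$\\
Theorem~\ref{thm:main} & $\Ot(\sqrt p)$ & $\Ot(p)$\\
\bottomrule
\end{tabular}
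\caption{High-accuracy consensus with general convex costs.}\label{tab}
\end{table}

\begin{corollary}\label{cor:graph}
On any connected graph $\mathcal G$, the accuracy guarantee of Theorem~\ref{thm:main} is attained with $\Ot(\diam(\mathcal G)\sqrt p)$ rounds of messages between neighbors, and each edge carries $\Ot(p^2)$ bits in total. If an edge can carry only one vector of $O(pL)$ bits per time step, then $\Ot(\diam(\mathcal G)\sqrt p+p)$ steps suffice.
\end{corollary}

In the smooth setting of~\cite{TBJ}, the condition number now enters only through its logarithm.

\begin{corollary}\label{cor:smooth}
In place of Assumption~\ref{ass}, suppose that $\gamma I\preceq\nabla^2f_i\preceq\Gamma I$ for known $\gamma,\Gamma>0$, and that the agents know $x_0$ and $R$ with $\|x_0-x^\star\|\le R$. After one exact sum of gradients, a run of Algorithm~1 with $L=O(\log(2np\Gamma/\gamma))$ returns $x$ with $\|x-x^\star\|\le R/2$, with probability at least $1-e^{-L}$.
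\end{corollary}

Private constraints are also covered. Suppose that the agents hold closed convex sets with a common point of norm at most $R$. Taking $f_i$ to be the distance to the $i$th set gives a point within $\epsilon R$ of every set, with the same bounds.

\section{Conclusions \& Future Work}

We showed that general convex consensus can be solved to high accuracy in $\Ot(\sqrt p)$ iterations, with total traffic of the order of one Hessian per link. The number of agents and the conditioning of their costs enter only through logarithms.

The result has three limitations. First, evaluating $(\lambda_i,W_i)$ involves $O(L)$ nested expectations, and we do not give a polynomial-time procedure for it. Second, the powers of $L$ are large, so the method is not practical as stated. Third, we prove only upper bounds. The $\tilde\Omega(\sqrt p)$ round lower bound of~\cite{BJLLS} concerns gradient queries, and does not directly apply to agents that know their costs. Making the local computation efficient is the natural next step.

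\appendix

\section{Synopsis}

Sections~B and~C prove Lemmas~\ref{lem:layer} and~\ref{lem:chain}. Sections~D and~E prove Lemmas~\ref{lem:psi} and~\ref{lem:cond}. Section~F proves Lemma~\ref{lem:sketch}, and Section~G proves Lemmas~\ref{lem:cert} and~\ref{lem:step}. Section~H proves the theorem and its corollaries. We use two standard Gaussian facts for smooth $F$ whose derivatives grow polynomially: integration by parts, $\E\xi_aF(\xi)=\E\partial_aF(\xi)$, and the Poincar\'e inequality, $\operatorname{Var}F(\xi)\le\E\|\nabla F(\xi)\|^2$.

\section{Proof of One-Layer Properties}\label{app:layer}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
The Moreau envelope satisfies
\[
\prox(z)=z-\nabla e(z)/T,\qquad\nabla e(z)=\nabla v(\prox z),\qquad\nabla^2e(z)=[\nabla^2v(\prox z)]_T .
\]
We use the following notation here and in later sections:
\[
K=\nabla^2e(z+\sigma\xi)/T,\qquad J=I-K,\qquad\bar K=\E K,\qquad\bar J=I-\bar K .
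\]
Then $0\preceq K\preceq\frac\Gamma{\Gamma+T}I$. The map $z\mapsto x$ is the gradient of a smooth function with Hessian $\bar J\succeq\frac T{\Gamma+T}I$, so it is a diffeomorphism.

We have $\E Y=x$. Thus $w=Y-x-\sigma\xi$ has mean zero, and
\[
\nabla v(Y)+Tw=\nabla\bar e(z).
\]
The right side does not depend on $\xi$. This is the optimality condition of the convex problem~\eqref{eq:layer}, so $w$ is its minimizer. Substitution gives
\[
\bar v(x)=\bar e(z)-\|\nabla\bar e(z)\|^2/(2T).
\]
Differentiating yields $\nabla\bar v(x)=\nabla\bar e(z)$, and then
\begin{equation}\label{eq:hess}
\nabla^2\bar v(x)=T\bar K\bar J^{-1},\qquad\text{while}\qquad\nabla^2v(Y)=TKJ^{-1}.
\end{equation}
Hence $0\preceq\nabla^2\bar v\preceq\Gamma I$ and $M=T\bar K$. The Jacobian of $w$ in $\xi$ is $-\sigma K$. Integration by parts gives $\E w\xi^\T=-\sigma\bar K$. The Poincar\'e inequality gives $\E ww^\T\preceq\sigma^2\E K^2\preceq\sigma^2\bar K$.

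Finally, $\bar v$ is obtained from $v$ by a Gaussian convolution and by inverting two maps whose Jacobians have uniformly bounded inverses. These operations preserve smoothness and polynomial growth of all derivatives. The same holds jointly in any parameters on which $v$ depends, provided that the bounds on $v$ and its mixed derivatives are locally uniform in those parameters.
\end{proof}

\section{Proof of Stability of the Chain}\label{app:chain}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Consider one layer $\bar v=\cS_Tv$, and write $H=\nabla^2v$ and $\bar H=\nabla^2\bar v$. If $z$ moves with velocity $u$, then $x$ moves with velocity $h=\bar Ju$, and $Y$ with velocity $Ju$. By~\eqref{eq:hess},
\begin{equation}\label{eq:speeds}
\|h\|_{\bar H(x)}^2=T\,u^\T(\bar K-\bar K^2)u,\qquad\|Ju\|_{H(Y)}^2=T\,u^\T(K-K^2)u .
\end{equation}

\emph{Step 1: a layer creates a bound at its own level.} We show that
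\begin{equation}\label{eq:fresh}
\big\|\partial_h[\bar H]_T\big\|_F\le\sigma^{-1}\sqrt T\,\|h\|_{\bar H}.
\end{equation}
Since $[\bar H(x)]_T=\nabla^2\bar e(z)$, symmetry of third derivatives and integration by parts give
\begin{equation}\label{eq:third}
\big(\partial_h[\bar H]_T\big)_{ab}=\partial_b\big(\nabla^2\bar e(z)\,u\big)_a=\sigma^{-1}T\,\E\big[(Ku)_a\,\xi_b\big].
\end{equation}
Apply Bessel's inequality for each $a$, and use $K^2\preceq K$:
\[
\big\|\partial_h[\bar H]_T\big\|_F^2\le\sigma^{-2}T^2\,\E\|(K-\bar K)u\|^2\le\sigma^{-2}T^2\,u^\T(\bar K-\bar K^2)u .
\]
With~\eqref{eq:speeds}, this is~\eqref{eq:fresh}.

\emph{Step 2: a layer preserves stability.} Suppose that $v$ is $(T,c)$-stable. Differentiating $[\bar H(x)]_T=\E[H(Y)]_T$ gives
\[
\big|\tr\big(A\,\partial_h[\bar H]_T\big)\big|\le\sigma^{-1}\E\Big[\|Ju\|_{H(Y)}\big(c\|A\|_{[H(Y)]_T}+\sqrt{T_1}\|A\|_F\big)\Big].
\]
Since $\E K^2\succeq\bar K^2$, equation~\eqref{eq:speeds} gives $\E\|Ju\|_{H(Y)}^2\le\|h\|_{\bar H}^2$. Also $\E\|A\|_{[H(Y)]_T}^2=\|A\|_{[\bar H]_T}^2$. By Cauchy--Schwarz, $\bar v$ is $(T,c)$-stable.

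\emph{Step 3: raising the level adds at most $3$.} Suppose that $\bar v$ is $(T,c)$-stable. Let $T'=2T$, or let $T'=\infty$ and assume $\bar H\preceq TI$. Differentiating the cap gives
\[
\partial_h[\bar H]_T=T^2(\bar H+TI)^{-1}(\partial_h\bar H)(\bar H+TI)^{-1}.
\]
Therefore
\[
\partial_h[\bar H]_{T'}=(I+E)\,\partial_h[\bar H]_T\,(I+E),
\]
where $E=\bar H(\bar H+2TI)^{-1}$ in the first case and $E=\bar H/T$ in the second. In both cases $0\preceq E\preceq I$ and $TE\preceq[\bar H]_{T'}$. Write $(I+E)A(I+E)=A+B$, with $B=EA+AE+EAE$. Then
\[
\|B\|_F\le3\|EA\|_F\le3\|A\|_E\le3T^{-1/2}\|A\|_{[\bar H]_{T'}} .
\]
Now
\[
\tr\big(A\,\partial_h[\bar H]_{T'}\big)=\tr\big(A\,\partial_h[\bar H]_T\big)+\tr\big(B\,\partial_h[\bar H]_T\big).
\]
Bound the first term by stability and $[\bar H]_T\preceq[\bar H]_{T'}$. Bound the second by~\eqref{eq:fresh}. This shows that $\bar v$ is $(T',c+3)$-stable.

By Step~1, $v_1$ is $(T_1,0)$-stable. Alternating Steps~3 and~2 proves the lemma. The last use of Step~3 is valid because $\nabla^2v_k\preceq\Gamma I\preceq T_kI$.
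\end{proof}

\section{Proof of Smoothed Cost Properties}

We begin with two claims about a single layer.

\begin{claim}\label{cl:dec}
Let $v$ be $(T,c)$-stable with envelope $e$, where $e=v$ if $T=\infty$. Fix $z$, $s>0$, and a symmetric $A$. Put
\[
P=\nabla^2e(z+s\xi),\qquad a=\|A\|_{\E P},\qquad\beta=ca+\sqrt{T_1}\|A\|_F .
\]
Then $\big(\E\|A\xi\|_P^2\big)^{1/2}\le a+(s/\sigma)\beta$.
\end{claim}

\begin{proof}
Let $V=\E\|A\xi\|_P^2$. Integration by parts gives
\[
V=a^2+s\,\E\tr\big(A\,(\partial_{A\xi}\nabla^2e)(z+s\xi)\big).
\]
For $T<\infty$, the derivative of $\nabla^2e$ along $u$ is the derivative of $[\nabla^2v]_T$ along $Ju$ at the proximal point. By the second identity in~\eqref{eq:speeds}, $\|Ju\|_{\nabla^2v}\le\|u\|_P$. For $T=\infty$ the same holds with $J=I$. Stability and Cauchy--Schwarz now give $V\le a^2+(s/\sigma)\beta\sqrt V$, which implies the claim.
\end{proof}

\begin{claim}\label{cl:ctrl}
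In the setting of Lemma~\ref{lem:layer}, let $U$ be a square-integrable function of $\xi$. Put $u=\bar J^{-1}\E[KU]$ and $d=u-K(U+u)$. Then $\E d=0$ and
\begin{equation}\label{eq:ctrl}
\E\Big[\|U+d\|_{\nabla^2v(Y)}^2+T\|d\|^2\Big]=T\,\E\|U\|_K^2+T\|u\|_{\bar J}^2 .
\end{equation}
If $U$ is constant, this equals $\|U\|_{\nabla^2\bar v(x)}^2$. If $U=A\xi$ and $\bar v$ is $(T,c)$-stable, then
\[
T\|u\|_{\bar J}^2\le\big(c\|A\|_M+\sqrt{T_1}\|A\|_F\big)^2 .
\]
\end{claim}

\begin{proof}
By the choice of $u$, we have $\E K(U+u)=u$. So $\E d=0$ and $\E\|d\|^2=\E\|K(U+u)\|^2-\|u\|^2$. Also $U+d=J(U+u)$. By~\eqref{eq:hess}, the left side of~\eqref{eq:ctrl} is $T\E\|U+u\|_K^2-T\|u\|^2$. Expanding the square gives the right side. For constant $U$, its value is
\[
T\,U^\T(\bar K+\bar K^2\bar J^{-1})U=T\,U^\T\bar K\bar J^{-1}U .
\]
For $U=A\xi$, put $h=\bar Ju$. By~\eqref{eq:third},
\[
T\|u\|_{\bar J}^2=T\,\E\langle u,KA\xi\rangle=\sigma\tr\big(A\,\partial_h[\bar H]_T\big).
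\]
Apply stability, and use $\|h\|_{\bar H}^2\le T\|u\|_{\bar J}^2$, which follows from~\eqref{eq:speeds}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
We drop the index $i$. Smoothness follows from the last paragraph of Section~\ref{app:layer}, with parameters $(x,S)$. Fix $(h,A)$ and let
\[
\varphi(s)=\psi\big(x+sSh,\ Se^{2sA}S^\T\big).
\]

\emph{Step 1: unrolling the chain.} Let $\cF_j$ be generated by $\xi_j,\dots,\xi_{k+1}$, and let $\Xi=\xi_{k+1}+\sigma\sum_{j\le k}\xi_j$. Call $(w_1,\dots,w_k)$ \emph{admissible} if each $w_j$ is square-integrable and $\cF_j$-measurable, with $\E[w_j\mid\cF_{j+1}]=0$. Applying~\eqref{eq:layer} conditionally, for $j=1,\dots,k$ in turn, gives
\begin{equation}\label{eq:unroll}
\varphi(s)=\min_{w\text{ admissible}}\E\Big[v_0\Big(sh+e^{sA}\big(\Xi+\textstyle\sum_jw_j\big)\Big)+\sum_j\tfrac{T_j}2\|w_j\|^2\Big].
\end{equation}
From now on, $w$ is the minimizer at $s=0$ supplied by Lemma~\ref{lem:layer}. Put
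\[
Y_k=\xi_{k+1},\qquad Y_{j-1}=Y_j+\sigma\xi_j+w_j,\qquad Z_j=\nabla v_j(Y_j),\qquad H_j=\nabla^2v_j(Y_j).
\]
By Lemma~\ref{lem:layer},
\begin{equation}\label{eq:Z}
Z_0=Z_k-\sum_jT_jw_j .
\end{equation}
The same lemma shows that $M_j:=\E[H_j]_{T_j}=\E[H_{j-1}]_{T_j}$. Caps increase with their level, so
\[
M_1\preceq\dots\preceq M_k\preceq\hat H:=\E H_k .
\]
Let $B_j=T_j\E w_jw_j^\T$ and $B=\sum_jB_j$. Lemma~\ref{lem:layer} gives $B_j\preceq\sigma^2M_j$. Martingale differences at different levels are orthogonal, and $\E Z_k\xi_{k+1}^\T=\hat H$. Hence
\[
\E Z_0Y_0^\T=\hat H+\sum_j(\sigma^2M_j-B_j).
\]
Denote this symmetric matrix by $W$, and let $\lambda=\E Z_0$. Step~2 confirms that $(\lambda,W)$ is the gradient. Since $k\sigma^2=\frac14$,
\begin{equation}\label{eq:WB}
\hat H\preceq W\preceq\tfrac54\hat H,\qquad B\preceq\tfrac14W,\qquad\E Z_0\Xi^\T=W+B .
\end{equation}
The bounds on $\|\lambda\|$ and $W$ follow, because $v_0$ is $\|S\|$-Lipschitz and $(\|S\|^2/\rho)$-regular. Convexity and $\E Y_0=0$ give
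\[
v_0(y)\ge\E\big[v_0(Y_0)+\langle Z_0,y-Y_0\rangle\big]\ge v_0(0)+\langle\lambda,y\rangle-\tr W,
\]
which is~\eqref{eq:subgrad}. The layers commute with translations, so for $A=0$ we have $\varphi(s)=\E v_k(sh+\xi)$. Thus $\cH(h,0)=\|h\|_{\hat H}^2$, and~\eqref{eq:WB} gives the stated bounds on $\cH(h,0)$.

\emph{Step 2: the lower bound.} In~\eqref{eq:unroll}, write a general admissible sequence as $w+d$, and bound $v_0$ below by its tangent at $Y_0$. By~\eqref{eq:Z}, the terms containing $d_j$ are
\[
T_j\,\E\Big[\tfrac12\|d_j\|^2-\big\langle(e^{sA}-I)w_j,d_j\big\rangle\Big]\ge-\tfrac{T_j}2\,\E\|(e^{sA}-I)w_j\|^2 .
\]
Therefore
\[
\varphi(s)\ge\varphi(0)+s\langle\lambda,h\rangle+\tr\big((e^{sA}-I)W\big)-\tfrac12\tr\big((e^{sA}-I)^2B\big),
\]
with equality at $s=0$. It follows that $\varphi'(0)=\langle\lambda,h\rangle+\tr(AW)$ and
\[
\varphi''(0)\ge\tr\big(A^2(W-B)\big)\ge\tfrac34\|A\|_W^2 .
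\]

\emph{Step 3: the upper bound.} Let $h=0$ and $\|S\|^2\le2$, so that Lemma~\ref{lem:chain} applies. For a square-integrable random vector $U$, define
\[
\cN(U)^2=\inf_{d\text{ admissible}}\E\Big[\big\|U+\textstyle\sum_jd_j\big\|_{H_0}^2+\sum_jT_j\|d_j\|^2\Big].
\]
This is a partial minimum of a nonnegative quadratic form over a linear space, so $\cN$ is a seminorm.

For admissible $d$, insert the sequence $e^{-sA}(w_j+sd_j)$ into~\eqref{eq:unroll}. The resulting cost touches $\varphi$ from above at $s=0$. Its second derivative there is
\[
\E\big\|A\Xi+\textstyle\sum_jd_j\big\|_{H_0}^2+\E\langle Z_0,A^2\Xi\rangle+\sum_jT_j\E\Big[\|d_j\|^2-4\langle Aw_j,d_j\rangle+2\|Aw_j\|^2\Big].
\]
The last bracket is at most $2\|d_j\|^2+6\|Aw_j\|^2$. With~\eqref{eq:WB}, we obtain
\begin{equation}\label{eq:upper}
\varphi''(0)\le2\,\cN(A\Xi)^2+\tr\big(A^2(W+7B)\big)\le2\,\cN(A\Xi)^2+3\|A\|_W^2 .
\end{equation}

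It remains to bound $\cN$ on each Gaussian term of $A\Xi$. Let $\alpha^2=\|A\|_W^2+T_1\|A\|_F^2$. We first record one consequence of Claim~\ref{cl:ctrl}. Let $U$ be $\cF_{j+1}$-measurable. Apply the constant case of the claim conditionally in layers $j,j-1,\dots,1$, each time to $U$ plus the corrections already chosen. This produces admissible $d_1,\dots,d_j$ with
\begin{equation}\label{eq:inner}
\E\Big[\big\|U+\textstyle\sum_{l\le j}d_l\big\|_{H_0}^2+\sum_{l\le j}T_l\|d_l\|^2\Big]=\E\|U\|_{H_j}^2 .
\end{equation}
These corrections are square-integrable because $\bar J^{-1}$ is bounded in each layer.

For the outer term, use~\eqref{eq:inner} with $j=k$. Then apply Claim~\ref{cl:dec} to the $(\infty,3k)$-stable function $v_k$, with $s=1$:
\[
\cN(A\xi_{k+1})\le\alpha+\sigma^{-1}(3k+1)\alpha\le9k^{3/2}\alpha .
\]

For $j\le k$, condition on $\cF_{j+1}$, and put
\[
a_j=\|A\|_{[H_j]_{T_j}},\qquad\beta_j=3k\,a_j+\sqrt{T_1}\|A\|_F .
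\]
Choose $d_j$ by Claim~\ref{cl:ctrl} with $U=A\xi_j$. Choose $d_1,\dots,d_{j-1}$ by~\eqref{eq:inner}, applied to $A\xi_j+d_j$, and let the remaining corrections be zero. The total cost is the expectation of the right side of~\eqref{eq:ctrl}. Its second term is at most $\beta_j^2$, since $v_j$ is $(T_j,3k)$-stable. Its first term is at most $(a_j+\beta_j)^2$. For $j\ge2$ this is Claim~\ref{cl:dec} with $s=\sigma$, since $v_{j-1}$ is $(T_j,3k)$-stable. For $j=1$ it follows from $K\preceq I$. Finally, $\E a_j^2=\|A\|_{M_j}^2\le\alpha^2$. Hence
\[
\cN(A\xi_j)\le\big(\E(a_j+2\beta_j)^2\big)^{1/2}\le(6k+3)\alpha\le9k\alpha .
\]
The triangle inequality gives
\[
\cN(A\Xi)\le9k^{3/2}\alpha+k\sigma\cdot9k\alpha=13.5\,k^{3/2}\alpha .
\]
By~\eqref{eq:upper}, $\varphi''(0)\le400k^3\alpha^2$.
\end{proof}

\section{Proof of Potential Function Properties}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
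Each $W_i$ is positive semidefinite, so $S^\T S\preceq W\preceq\frac32I$. In the chart, $\log\det\Sigma$ is affine, and $\frac12\|x\|^2+\frac12\tr\Sigma$ has Hessian form $\|h\|_{S^\T S}^2+2\|A\|_{S^\T S}^2$. Sum Lemma~\ref{lem:psi} over the agents, and use $tnT_1\le1$ and $\frac12I\preceq W\preceq\frac32I$:
\[
\tfrac25\|h\|^2\le\cH(h,0)\le\tfrac32\|h\|^2,\qquad\cH(h,A)\ge\tfrac38\|A\|_F^2,\qquad\cH(0,A)\le1000k^3\|A\|_F^2 .
\]
In particular, $\cH$ is positive semidefinite.For the upper bound, use $\cH(h,A)\le2\cH(h,0)+2\cH(0,A)$. For the lower bound,
\[
\tfrac25\|h\|^2\le2\cH(h,A)+2\cH(0,A)\le\big(2+\tfrac{16000}3k^3\big)\cH(h,A).
\]
Together with $\|A\|_F^2\le\frac83\cH(h,A)$, this gives $\|(h,A)\|_F^2\le\Lambda\cH(h,A)$.

It suffices to prove~\eqref{eq:flow} at time $0$, in coordinates where $S=I$. For a test pair $(h',A')$,
\[
\big\langle r(s),(h',A')\big\rangle=\partial_\tau\big|_{\tau=0}\,\Phi_t\big(x(s)+\tau e^{sA}h',\ e^{sA}e^{2\tau A'}e^{sA}\big).
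\]
Up to terms of third order in $(s,\tau)$, this point has chart coordinates
\[
\big(sh+\tau h'+s\tau Ah'+\tfrac12s^2Ah,\ \ sA+\tau A'\big).
\]
The mixed derivative at the origin is therefore $\langle\cH d,(h',A')\rangle+\langle g,Ah'\rangle$, which is~\eqref{eq:flow}.
\end{proof}

\section{Proof of Estimation Accuracy}

We use the matrix deviation inequality of~\cite{LMPV} in the following form. Let $\Omega$ be a $p\times m$ matrix of independent random signs, let $\mathcal Y\subset\R^p$ be bounded and contain $0$, and let $\tau\ge0$. With probability at least $1-2e^{-\tau^2}$,
\[
\sup_{y\in\mathcal Y}\Big|\|\Omega^\T y\|-\sqrt m\,\|y\|\Big|\le C\Big(\E\sup_{y\in\mathcal Y}\langle\xi,y\rangle+\tau\sup_{y\in\mathcal Y}\|y\|\Big),
\]
where $C$ is an absolute constant.

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Each summed matrix has at most $p$ columns, so its error has operator norm at most $\zeta/(8b)$. This settles the case $m\ge p$. In the other case, the announced signs are recovered exactly by rounding.

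Let $\mathcal Y$ be the image of the unit ball under $D$, and let $\tau^2=L+\log(2N)=O(L)$. The right side of the deviation inequality is at most $C(1+\tau)\|D\|_F$. A unit vector $u$ orthogonal to the columns of $Q$ is orthogonal to the received approximation of $D\Omega$. Thus $\|\Omega^\T Du\|\le\zeta/(8b)$, and
\[
\|D(I-QQ^\T)\|\le\frac\zeta{8b}+\frac{C(1+\tau)2^j\zeta}{\sqrt m}\le\frac{3\zeta}{8b}.
\]
The last step holds for large $C_1$, because $b=O(L)$. The error in summing $DQ$ adds at most $\zeta/(8b)$. Taking the symmetric part does not increase the error, since $D$ is symmetric.
\end{proof}

\section{Proof of Optimality and Centering}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Fix $S$ and $t$, and consider the points $x+Sh$ with $\|h\|\le8\delta=1/(4\Lambda)$. By Lemma~\ref{lem:cond}, $W$ changes at rate at most $\Lambda$ along unit-speed rays as long as $\|W-I\|\le\frac12$. So $\|W-I\|\le\delta+\frac14$ on the whole ball, and the Hessian of $\Phi_t$ in $h$ is at least $\frac25I$ there.

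On the boundary of the ball, $\Phi_t$ exceeds its value at the center by at least $\frac15(8\delta)^2-8\delta^2>0$. Hence the $g$-component of the residual vanishes at some $\hat x=x+S\hat h$ with $\|\hat h\|\le8\delta$.

At any point $x'$ of this ball, with residual component $g'$, summing~\eqref{eq:subgrad} gives
\begin{equation}\label{eq:sumsub}
t\tilde f(x'+Sy)\ge t\tilde f(x')+\langle g'-S^\T x',y\rangle-2p\qquad\text{for all }y .
\end{equation}
Take $x'=\hat x$ and $x'+Sy=x^\star$. With~\eqref{eq:moll} and $\|x^\star\|\le1$, this yields
\[
t\big(\tilde f(\hat x)-f^\star\big)+\|\hat x\|^2-\|\hat x\|\le2p+1\le3p .
\]
The first term is nonnegative. Thus $\|\hat x\|\le3\sqrt p$ and $t(\tilde f(\hat x)-f^\star)\le4p$. Since $\|S\|^2\le\frac32$, we get $\|x\|\le4\sqrt p$ and $\|g-S^\T x\|\le5\sqrt p$.

Now take $x'=x$ and $y=\hat h$ in~\eqref{eq:sumsub}:
\[
t\tilde f(x)\le t\tilde f(\hat x)+2p+40\delta\sqrt p\le tf^\star+7p .
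\]
The lemma follows from $f\le\tilde f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We view an iteration as an increase of $t$, followed by the flow of Lemma~\ref{lem:cond} for time $\eta$. The stopping rule ensures that the new $t$ is at most $t_{\max}$.

The initial state is centered. Increasing $t$ changes the residual by $\nu\,(g-S^\T x,\ W-S^\T S)$. By Lemma~\ref{lem:cert} and $0\preceq W-S^\T S\preceq\frac32I$, this change has Frobenius norm at most $7\nu\sqrt p=\eta/(4\Lambda)$.

As long as the state is centered, equation~\eqref{eq:flow} gives
\[
\|\dot r\|_F\le\Lambda+\delta\le2\Lambda,\qquad\langle d,\dot r\rangle\ge\frac1\Lambda-\delta\ge\frac1{2\Lambda}.
\]
During that time, the accumulated change is at most $3\Lambda\eta=\zeta$. So $\|r\|\le\delta/2+\zeta<\delta/\sqrt2$, and by continuity the state remains centered throughout. The total change $\Delta=r^{[\ell+1]}-r^{[\ell]}$ therefore satisfies
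\begin{equation}\label{eq:Delta}
\|\Delta\|_F\le3\Lambda\eta=\zeta,\qquad\langle d,\Delta\rangle\ge\frac\eta{4\Lambda}.
\end{equation}

If $\|r^{[\ell]}\|_{(q)}\le\delta/4$, then $\|r^{[\ell+1]}\|_{(q)}\le\delta/4+\zeta\le\delta/2$, as required.

Otherwise, put $X=r^{[\ell+1]}$. Then
\[
\|\tilde r\|_{(2q-2)}\ge\|\tilde r\|\ge\delta/8-\zeta\ge\delta/16,\qquad\|X-\tilde r\|_{(2q-2)}\le2\|X-\tilde r\|\le4\zeta .
\]
Expand $X^{q-1}$ around $\tilde r$, and apply H\"older's inequality for Schatten norms to each term. Since $\|\tilde r\|_{(2q-2)}^{q-1}=\|\tilde r^{\,q-1}\|_F$,
\[
\frac{\|X^{q-1}-\tilde r^{\,q-1}\|_F}{\|\tilde r^{\,q-1}\|_F}\le\Big(1+\frac{64\zeta}\delta\Big)^{q-1}-1\le\frac{128q\zeta}\delta\le\frac1{12\Lambda^2}.
\]
By~\eqref{eq:Delta} and the definition of $d$,
\[
\langle X^{q-1},\Delta\rangle\le\|\tilde r^{\,q-1}\|_F\Big(-\frac\eta{4\Lambda}+\frac{3\Lambda\eta}{12\Lambda^2}\Big)=0 .
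\]
The function $X\mapsto\tr X^q$ is convex on symmetric matrices. Hence
\[
\|r^{[\ell]}\|_{(q)}^q\ge\|X\|_{(q)}^q-q\langle X^{q-1},\Delta\rangle\ge\|X\|_{(q)}^q ,
\]
and $\|r^{[\ell+1]}\|_{(q)}\le\delta/2$.
\end{proof}

\section{Proof of Convergence and Communication Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Initially, $r^{[0]}=t_0\sum_i(\lambda_i,W_i)$. Lemma~\ref{lem:psi} gives
\[
\|r^{[0]}\|_F\le3t_0n\sqrt p/\rho=\zeta/2 .
\]
Thus $\|r^{[0]}\|_{(q)}\le\delta/2$ and $\|\tilde W^{[0]}-W^{[0]}\|\le\zeta/2$.

Call an estimate $\tilde D$ \emph{good} if its error is at most $\zeta/(2b)$. We show by induction that the hypotheses of Lemma~\ref{lem:step} hold as long as all estimates are good. Suppose that they held before iteration $\ell$. Then $\|r^{[\ell]}\|_{(q)}\le\delta/2$, and the current difference satisfies $\|D\|_F\le2^j\zeta$. The matrix $D$ is determined before $\Omega$ is drawn. By Lemma~\ref{lem:sketch}, its estimate is good with conditional probability at least $1-e^{-L}/N$.

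The matrix $\tilde W^{[\ell]}$ is $\tilde W^{[0]}$ plus one estimate for each nonzero binary digit of $\ell$. Its error is therefore at most $\zeta/2+b\cdot\zeta/(2b)=\zeta$. The error in $\tilde g$ is also at most $\zeta$. This completes the induction.

With probability at least $1-e^{-L}$, all estimates are good and the final state is centered. It has $t\ge7p/\epsilon$, so Lemma~\ref{lem:cert} gives $f(x)-f^\star\le\epsilon$. All agents receive the same sums, and so they hold the same state at all times.

Each iteration uses at most three rounds, because $g$ can be summed together with other vectors. Equation~\eqref{eq:N} gives the round bound. An index $j$ occurs in at most $N/2^j$ iterations. The total number of vectors is thus at most
\[
N+3\sum_{j\ge0}\frac N{2^j}\min\big\{p,\lceil C_1L^34^j\rceil\big\}=O\big(N\sqrt p\,L^{3/2}\big)=O(p\,L^{19}).
\]
If $W$ is summed in full, Step~1 always meets its accuracy requirement in one round, and no randomness is used.
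\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
Compute each sum on a breadth-first spanning tree, and broadcast it from the root. In centered states, $\|t\lambda_i\|\le2t_{\max}$ and $0\preceq tW_i\preceq2I$. Hence all submitted entries have size $e^{O(L)}$; in a failed run, larger entries are truncated. Rounding them to multiples of $\zeta/(8bpn)$ gives the accuracy needed in Lemma~\ref{lem:sketch}, with $O(L)$ bits per entry.

Each summed vector crosses each tree edge twice. A summation round takes $O(\diam(\mathcal G))$ message rounds. With one vector per edge and time step, pipelining completes a round of $m$ vectors in $O(\diam(\mathcal G)+m)$ steps. Now apply the round and traffic bounds of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Subtract from $f_i$ the linear function with gradient $\nabla f_i(x_0)-\frac1n\nabla f(x_0)$. The sum $f$ does not change. Each new cost has gradient of norm at most $G=3\Gamma R$ on the ball of radius $2R$ around $x_0$.

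Replace each cost by the supremum of its tangent planes at points of this ball. The resulting costs are convex and $G$-Lipschitz. Their sum equals $f$ on the ball, so it is minimized at $x^\star$. On the sphere of radius $R/2$ around $x^\star$, it is at least $f^\star+\gamma R^2/8$. By convexity, the same holds outside that sphere. Translate $x_0$ to the origin, and apply Theorem~\ref{thm:main} with $\epsilon=\gamma/(25\Gamma)$, for which $\epsilon GR<\gamma R^2/8$.
\end{proof}

\end{document}
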